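\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\title{Nearly tight worst-case complexity of a BFGS-type method based on function information for strongly convex multiobjective optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
In this paper, we determine, up to a logarithmic factor, how the dimension-free complexity of the modified BFGS-type method MFQNMO of Yang, Deng and Tang depends on the initial optimality gap $\Gamma$. This method shifts the secant equation by the latest decrease of the objective values. We start it from the identity matrix and use Wolfe steps with Armijo parameter at most $1/2$. For any number of objectives, we construct problems whose Hessians are everywhere as close to the identity as desired, and on which MFQNMO with exact line searches needs $\Omega(\sqrt{\Gamma/\ln\Gamma})$ iterations to bring the gap down to $\sqrt\Gamma$. The dimension of these problems grows with $\Gamma$. Without the shift, $O(\ln\Gamma)$ iterations suffice, so the shift causes an exponential slowdown. Conversely, on smooth strongly convex problems of any dimension and for any Wolfe steps, MFQNMO reaches a gap $\varepsilon$ within $O(\sqrt{\Gamma\ln(\Gamma/\varepsilon)}+\ln(\Gamma/\varepsilon))$ iterations, with no assumption on the generated matrices. Hence the exponent $1/2$ is exact.

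\vspace{8pt}
\noindent{\bf Keywords:} Multiobjective optimization, Quasi-Newton methods, Modified secant equation, Wolfe line search, Lower complexity bound.

\vspace{8pt}
\noindent{\bf AMS subject classifications:} 90C29, 90C53, 65K05.

\section{Introduction}
This paper concerns the multiobjective problem
\begin{equation}
\min_{x\in\mathbb R^n} f(x)=(f_1(x),\ldots,f_m(x))^\top \tag{MOP}\label{MOP}
\end{equation}
with smooth objectives $f_i:\mathbb R^n\to\mathbb R$ and no constraints. Descent methods for \eqref{MOP} include the steepest descent method \cite{FS} and the Newton method \cite{FGS}. Quasi-Newton methods avoid second derivatives, and those of \cite{AP,CLY,LM} also save storage by sharing one matrix among all objectives.

Even for $m=1$, the BFGS method can fail on nonconvex functions \cite{Dai,Mas}. Li and Fukushima \cite{LF} obtained global convergence by replacing the gradient difference $y_k$ with $y_k+m_ks_k$, where $s_k$ is the step and the shift $m_k$ contains a multiple of the gradient norm. Prudente and Souza \cite{PS} extended this idea to \eqref{MOP}. To avoid choosing the multiple, Yang, Deng and Tang \cite{YDT} use the latest decrease of the objective values instead. For their method, called MFQNMO, they state R-linear and superlinear convergence under strong convexity, Lipschitz Hessians and uniform bounds on the generated matrices. They also observe that the shift tends to zero, and suggest that on some convex problems the shifted and unshifted methods have comparable rates \cite[Remark 4.3]{YDT}. These statements are asymptotic and give no iteration count.

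For the classical BFGS method, explicit global rates are known \cite{KTSK,Rod,JJM}. In particular, Jin, Jiang and Mokhtari \cite{JJM} show that with Wolfe steps and a suitably scaled initial matrix, the iteration count on a strongly convex function is logarithmic in the initial gap, in any dimension. A recent lower bound of Ding, Jin, Yang and Zhou \cite{DJYZ} treats the class of smooth convex functions, in which the condition number is unrestricted. We know of no earlier lower bound showing that a secant shift makes BFGS slow on well-conditioned problems.

It is therefore natural to ask whether the rate in \cite{YDT} can be strengthened to a global bound like that of \cite{JJM}. We show that it cannot, and we find what replaces it. Let $\Gamma$ bound the initial optimality gap, let $B_0=I$, and let the Armijo parameter be at most $1/2$. Our results are as follows.

$\bullet$ On smooth strongly convex problems, MFQNMO reaches a gap $\varepsilon$ in $O(\sqrt{\Gamma\ln(\Gamma/\varepsilon)}+\ln(\Gamma/\varepsilon))$ iterations. The bound does not depend on $n$ or $m$, and no bound on the matrices is assumed (Theorem \ref{thm:upper}).

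$\bullet$ For every $\delta\in(0,1)$ and $m\geqslant1$, there are problems with $\|\nabla^2f_i(x)-I\|\leqslant\delta$ everywhere on which MFQNMO needs $\Omega(\sqrt{\Gamma/\ln\Gamma})$ iterations to reach the gap $\sqrt\Gamma$ (Theorem \ref{thm:lower}). Their dimension grows with $\Gamma$ and is at most $\sqrt\Gamma+m$. The slow run is produced by exact line searches. It is also produced by the usual doubling Wolfe search if the curvature parameter is below $(1-\delta)/2$.

$\bullet$ If the shift is removed or capped, $O(\ln(\Gamma/\varepsilon))$ iterations suffice on the same problems (Theorem \ref{thm:upper}). The slowdown is thus caused by the function information.

The paper is organized as follows. Sect.~\ref{sec:pre} contains notation and two auxiliary lemmas, and Sect.~\ref{sec:method} recalls MFQNMO. In Sect.~\ref{sec:main} we prove the upper and lower bounds. Conclusions are given in the last section.

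\section{Preliminaries}\label{sec:pre}
We use the following notation.

$\bullet$ $[m]=\{1,\ldots,m\}$, and $\Delta_m$ is the unit simplex in $\mathbb R^m$.

$\bullet$ $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

$\bullet$ $A\preceq B$ means that $B-A$ is positive semidefinite, and $A\oplus B$ is a block diagonal matrix.

$\bullet$ $\mathcal D(x,d)=\max_{i\in[m]}\nabla f_i(x)^\top d$.

\begin{definition}\cite{TFY}
The optimality gap of \eqref{MOP} at $x$ is
$$u(x)=\sup_{z\in\mathbb R^n}\min_{i\in[m]}\,(f_i(x)-f_i(z)).$$
\end{definition}
The gap is nonnegative and vanishes exactly at weakly Pareto points. For $m=1$ it equals $f_1(x)-\inf f_1$.

The first lemma is a smoothed form of an interpolation theorem of Taylor, Hendrickx and Glineur.

\begin{lemma}\label{lem:interp}
Let $\delta>0$, let $x_0,\ldots,x_N\in\mathbb R^n$ be distinct, and let $g_i\in\mathbb R^n$ and $\varphi_i\in\mathbb R$ satisfy, for all $i,l$,
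\begin{align}
\|(g_i-g_l)-(x_i-x_l)\|&\leqslant\delta\|x_i-x_l\|,\label{eq:W1}\\
\left|\varphi_i-\varphi_l-g_l^\top(x_i-x_l)-\tfrac12\|x_i-x_l\|^2\right|&\leqslant\delta\|x_i-x_l\|^2.\label{eq:W2}
\end{align}
Then there is $\varphi\in C^\infty(\mathbb R^n)$ with Lipschitz Hessian such that $\varphi(x_i)=\varphi_i$, $\nabla\varphi(x_i)=g_i$, and $\|\nabla^2\varphi(x)-I\|\leqslant10\delta$ for all $x$.
\end{lemma}
\begin{proof}
By \cite[Corollary 1]{THG}, finite data $(x_i,\tilde g_i,\tilde\varphi_i)$ are interpolated by a convex function with $\tilde L$-Lipschitz gradient if
$$\tilde\varphi_i-\tilde\varphi_l-\tilde g_l^\top(x_i-x_l)\geqslant\|\tilde g_i-\tilde g_l\|^2/(2\tilde L)\quad\text{for all }i,l.$$
Subtract from our data the values and gradients of $\frac{1-4\delta}2\|x\|^2$. The left side is then at least $\delta\|x_i-x_l\|^2$, and $\|\tilde g_i-\tilde g_l\|\leqslant5\delta\|x_i-x_l\|$. So an interpolant exists with $\tilde L=25\delta/2$.

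Convolve it with a smooth, compactly supported probability density. The result has Hessian between $0$ and $\tilde LI$, and bounded third derivatives. Its errors in value and gradient at the $x_i$ tend to zero as the support shrinks to the origin. They can therefore be removed by adding affine functions multiplied by fixed cutoff functions with disjoint supports, while changing the Hessian by at most $\delta$. Adding back the quadratic completes the proof.
\end{proof}

The second lemma is a known type of estimate for Cholesky factors, see \cite{DOV}. We include a proof.

\begin{lemma}\label{lem:tri}
Let $\Theta\in\mathbb R^{\nu\times\nu}$ be triangular with positive diagonal and with singular values in $[1-\delta,1+\delta]$, where $\delta\leqslant1/2$. Then $|\Theta_{ii}-1|\leqslant\delta$ for all $i$, and $\|\Theta-I\|\leqslant\delta+6\delta\lceil\log_2\nu\rceil$.
\end{lemma}
\begin{proof}
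We may assume that $\Theta$ is upper triangular. A diagonal block on consecutive indices is a submatrix of $\Theta$, and its inverse is a submatrix of $\Theta^{-1}$. Its singular values thus lie in $[1-\delta,1+\delta]$, which gives the first assertion.

Split such a block as $\left(\begin{smallmatrix}\Theta_1&\Theta_2\\0&\Theta_3\end{smallmatrix}\right)$. Its Gram matrix is within $3\delta$ of $I$ and has the off-diagonal block $\Theta_1^\top\Theta_2$, so $\|\Theta_2\|\leqslant6\delta$. Now halve the index set repeatedly. At each of the $\lceil\log_2\nu\rceil$ levels the blocks $\Theta_2$ occupy disjoint rows and columns, so each level contributes at most $6\delta$.
\end{proof}

\section{The modified BFGS-type method for MOPs (MFQNMO)}\label{sec:method}
We recall the method of \cite{YDT}, with the standard choice $B_0=I$.

\begin{algo}[MFQNMO]\label{alg}
Choose $x_0\in\mathbb R^n$ and $0<\sigma_1<\sigma_2<1$. Set $B_0=I$, and repeat the following for $k=0,1,\ldots$

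\noindent Step 1. Let $\lambda^k\in\Delta_m$ minimize $g^\top B_k^{-1}g$, where $g=\sum_i\lambda_i\nabla f_i(x_k)$. Put $g_k=\sum_i\lambda_i^k\nabla f_i(x_k)$ and $d_k=-B_k^{-1}g_k$. Stop if $d_k=0$.

\noindent Step 2. Find $\alpha_k>0$ such that
\begin{align}
f_i(x_k+\alpha_kd_k)&\leqslant f_i(x_k)+\sigma_1\alpha_k\mathcal D(x_k,d_k),\quad i\in[m],\label{wolfe1}\\
\mathcal D(x_k+\alpha_kd_k,d_k)&\geqslant\sigma_2\mathcal D(x_k,d_k).\label{wolfe2}
\end{align}
Step 3. Put $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$, $y_k=\sum_i\lambda_i^k(\nabla f_i(x_{k+1})-\nabla f_i(x_k))$ and
\begin{equation}\label{shift}
m_k=\max\Big\{-\frac{y_k^\top s_k}{\|s_k\|^2},0\Big\}+\sum_{i\in[m]}\lambda_i^k(f_i(x_k)-f_i(x_{k+1})).
\end{equation}
Step 4. Put $\gamma_k=y_k+m_ks_k$ and
\begin{equation}\label{update}
B_{k+1}=B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}+\frac{\gamma_k\gamma_k^\top}{\gamma_k^\top s_k}.
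\end{equation}
\end{algo}

The update preserves positive definiteness because $\gamma_k^\top s_k>0$. The optimality conditions in Step 1 give
\begin{equation}\label{kkt}
\mathcal D(x_k,d_k)=g_k^\top d_k=-d_k^\top B_kd_k.
\end{equation}
We measure accuracy by $u$ and have dropped the stopping tolerance of \cite{YDT}, which only truncates a run.

A \emph{doubling search} is any implementation of Step 2 that tries $\alpha=1,2,4,\ldots$ as long as \eqref{wolfe1} holds and \eqref{wolfe2} fails, and accepts a trial that satisfies both. The bracketing search of \cite{LO} is an example.

\section{Worst-case complexity of MFQNMO}\label{sec:main}
\begin{assumption}\label{ass}
Each $f_i$ is twice continuously differentiable, and $UI\preceq\nabla^2f_i(x)\preceq LI$ for all $x$, where $0<U\leqslant L$.
\end{assumption}

\subsection{The upper bound}
We use the trace and determinant technique of \cite{Pow,BN}. For classical BFGS with exact line searches, a rate with a similar dependence on the trace of $B_0$ appears in \cite{KTSK}.

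\begin{theorem}\label{thm:upper}
Suppose that Assumption \ref{ass} holds. Run Algorithm \ref{alg} with arbitrary shifts $m_k\geqslant0$ in place of \eqref{shift}. Then, for $k\geqslant1$,
\begin{equation}\label{rate}
u(x_k)\leqslant u(x_0)\exp\Big(-\frac{c_0k^2}{(1+L)k+\sum_{j<k}m_j}\Big),\qquad c_0=\frac{2\sigma_1(1-\sigma_2)U^2}{L(1+L)}.
\end{equation}
The shifts \eqref{shift} satisfy $\sum_jm_j\leqslant u(x_0)/\sigma_1$. Hence, if $u(x_0)\leqslant\Gamma$ and $0<\varepsilon\leqslant\Gamma/2$, the number of iterations needed to reach $u(x_k)\leqslant\varepsilon$ is

(i) $O(\sqrt{\Gamma\ln(\Gamma/\varepsilon)}+\ln(\Gamma/\varepsilon))$ for MFQNMO;

(ii) $O(\ln(\Gamma/\varepsilon))$ if $m_k\leqslant1$ for all $k$, in particular if there is no shift.

\noindent The implied constants depend only on $U,L,\sigma_1,\sigma_2$.
\end{theorem}
\begin{proof}
Let $\beta_j$ be the angle between $s_j$ and $B_js_j$. By \eqref{wolfe2}, $L\alpha_j\|d_j\|^2\geqslant(1-\sigma_2)|\mathcal D(x_j,d_j)|$. Together with \eqref{wolfe1} and \eqref{kkt}, this gives
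\begin{equation}\label{decrease}
u(x_j)-u(x_{j+1})\geqslant-\sigma_1g_j^\top s_j\geqslant\frac{\sigma_1(1-\sigma_2)}L\|g_j\|^2\cos^2\beta_j.
\end{equation}
Strong convexity gives $u(x_j)\leqslant\sup_z\sum_i\lambda_i^j(f_i(x_j)-f_i(z))\leqslant\|g_j\|^2/(2U)$. Hence
\begin{equation}\label{sumcos}
u(x_k)\leqslant u(x_0)\exp\Big(-\frac{2\sigma_1(1-\sigma_2)U}L\sum_{j<k}\cos^2\beta_j\Big).
\end{equation}
Write $\cos^2\beta_j=\pi_j/\chi_j$, with $\pi_j=s_j^\top B_js_j/\|s_j\|^2$ and $\chi_j=\|B_js_j\|^2/s_j^\top B_js_j$. The vector $\gamma_j$ is the image of $s_j$ under a symmetric matrix with spectrum in $[U+m_j,L+m_j]$. So $\gamma_j^\top s_j\geqslant(U+m_j)\|s_j\|^2$ and $\|\gamma_j\|^2/\gamma_j^\top s_j\leqslant L+m_j$.

By \eqref{update}, $B_k\preceq I+\sum_{j<k}\gamma_j\gamma_j^\top/\gamma_j^\top s_j$. The identity $\det(I+FF^\top)=\det(I+F^\top F)$ and Hadamard's inequality now yield
$$\prod_{j<k}\frac{U+m_j}{\pi_j}\leqslant\prod_{j<k}\frac{\gamma_j^\top s_j}{s_j^\top B_js_j}=\det B_k\leqslant\prod_{j<k}(1+L+m_j).$$
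Thus $\prod_{j<k}\pi_j\geqslant(U/(1+L))^k$. Next, $B_k-I$ has at most $k$ negative eigenvalues, each greater than $-1$. Therefore
$$\sum_{j<k}\chi_j=\sum_{j<k}\frac{\|\gamma_j\|^2}{\gamma_j^\top s_j}-\tr(B_k-I)\leqslant(1+L)k+\sum_{j<k}m_j.$$
Using the arithmetic-geometric mean inequality twice, we obtain
$$\sum_{j<k}\cos^2\beta_j\geqslant k\Big(\prod_{j<k}\frac{\pi_j}{\chi_j}\Big)^{1/k}\geqslant\frac U{1+L}\cdot\frac{k^2}{(1+L)k+\sum_{j<k}m_j}.$$
With \eqref{sumcos}, this proves \eqref{rate}.

For the shift \eqref{shift}, convexity and \eqref{decrease} give $m_j\leqslant-g_j^\top s_j\leqslant(u(x_j)-u(x_{j+1}))/\sigma_1$, and the sum telescopes. Statements (i) and (ii) follow from \eqref{rate}.
\end{proof}

\subsection{The lower bound}
Our main result shows that the factor $\sqrt\Gamma$ is needed even when $B_0$ is an almost exact Hessian of every objective at every point.

\begin{theorem}\label{thm:lower}
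Let $\delta\in(0,1)$ and $\sigma_1\leqslant1/2$. There are $c,\Gamma_0>0$, depending only on $\delta$, with the following property. For all $\Gamma\geqslant\Gamma_0$ and $m\geqslant1$, there exist $n\leqslant\sqrt\Gamma+m$, functions $f_1,\ldots,f_m\in C^\infty(\mathbb R^n)$ with Lipschitz Hessians, and $x_0\in\mathbb R^n$ such that:

(i) $(1-\delta)I\preceq\nabla^2f_i(x)\preceq(1+\delta)I$ for all $i$ and $x$, the Pareto set is a simplex of dimension $m-1$, and $u(x_0)\leqslant\Gamma$.

(ii) Algorithm \ref{alg} has a run in which each $\alpha_k$ minimizes every objective along the search line, and
$$u(x_k)>\sqrt\Gamma\qquad\text{for all }k<c\sqrt{\Gamma/\ln\Gamma}.$$

(iii) If $\sigma_2<(1-\delta)/2$, every doubling search produces this run.
\end{theorem}

For $\delta<0.8$, part (iii) covers the values $\sigma_1=10^{-4}$ and $\sigma_2=0.1$ used in \cite{YDT}. The Lipschitz constant of the Hessians may depend on $\Gamma$. It plays no role in Theorem \ref{thm:upper}. Combining the two theorems gives the following.

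\begin{corollary}
Fix $m$, $U<1<L$, and $\sigma_1<\sigma_2$ with $\sigma_1\leqslant1/2$. Consider all runs of MFQNMO, in all dimensions, on problems satisfying Assumption \ref{ass} with $u(x_0)\leqslant\Gamma$. For large $\Gamma$ and any $\varepsilon\in[1/\Gamma,\sqrt\Gamma]$, the largest number of iterations needed to reach $u(x_k)\leqslant\varepsilon$ is $\Omega(\sqrt{\Gamma/\ln\Gamma})$ and $O(\sqrt{\Gamma\ln\Gamma})$.
\end{corollary}

The idea of the proof is as follows. When the decrease $m_k$ is large, $\gamma_k$ is close to $m_ks_k$, so the update creates an eigenvalue close to $m_k$ whatever the true curvature is. The objective can thus dictate the spectrum of the matrix. With exact line searches, the method then acts like a preconditioned conjugate gradient method (compare \cite{Naz}). We choose the spectrum so that the preconditioner resembles a path Laplacian, the matrix behind the classical first-order lower bounds \cite{Nes}. This forces a long round of steps.

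Between these steps we insert shorter ones in unused directions, which create the eigenvalues for later rounds. Each round is about $q^2$ times longer than the previous one and divides the gap by about $q^2$, for a constant $q$. The process ends when the length of a round and the gap are both near $\sqrt\Gamma$. As in \cite{Dai,Mas}, we construct the iterates first and the function afterwards.

\subsection{Prescribing the decrease at each step}
In this subsection $m=1$. A step of \emph{length} $\ell$ will decrease the objective by exactly $\ell^2/2$, and its Euclidean norm will be close to $\ell$.

\begin{definition}\label{def:round}
A \emph{round} consists of an integer $K\geqslant1$ and, for each $j\in[K]$, numbers $c_j,t_j>0$ and a possibly empty list $a_{j,1},\ldots,a_{j,n_j}$ of positive numbers. It describes the following steps, for $j=1,\ldots,K$ in turn. First come $n_j$ \emph{auxiliary steps}, with lengths $a_{j,1},\ldots,a_{j,n_j}$ and step size $1$. Then comes one \emph{main step}, with length $c_j$ and step size $c_j^2/t_j$.

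With $e_1,\ldots,e_K$ the standard basis of $\mathbb R^K$, put
\begin{equation}\label{defA}
\rho_j=t_j\sum_{p=1}^{n_j}a_{j,p}^{-2},\qquad G_j=\sum_{l=j}^Kc_le_l,\qquad A=\sum_{j=1}^K\frac{1+\rho_j}{t_j}G_jG_j^\top.
\end{equation}
The \emph{demands} of the round are the $K$ numbers $\sqrt{2w}$, where $w$ runs through the eigenvalues of $A$. Its \emph{error} is the largest of the numbers $\rho_j$ and $\ell^{-2}$, where $\ell$ runs through its lengths. The round is \emph{trivial} if $K=1$, $n_1=0$ and $t_1=c_1^2$. In that case $A=1$.
\end{definition}

\begin{definition}
A \emph{$q$-plan} is a finite sequence of rounds with the following properties.

(P1) Each demand of a nontrivial round is assigned to a step of an earlier round whose length equals the demand. This step is not the last step of the immediately preceding round, and no step is assigned twice.

(P2) In each round, $a_{j,p}\leqslant c_j$. The length of an auxiliary step that is not the first step of its round is at most $1/q$ times the length of the step before it.

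(P3) For each round but the first, the vector of all its lengths has norm at most $2/q$ times the length of the last step of the preceding round.
\end{definition}

\begin{proposition}\label{prop:realize}
There is an absolute constant $C$ with the following property. Let $q>C$, and let a $q$-plan have $N\geqslant2$ steps and errors whose sum is at most $1/(q\log_2N)$. Then there are $x_0\in\mathbb R^N$ and $\varphi\in C^\infty(\mathbb R^N)$, with Lipschitz Hessian and $\|\nabla^2\varphi-I\|\leqslant C/q$ everywhere, such that Algorithm \ref{alg} with the step sizes of the plan gives $\nabla\varphi(x_N)=0$ and
\begin{equation}\label{exact}
\nabla\varphi(x_k)^\top s_k=-\ell_k^2,\qquad\nabla\varphi(x_{k+1})^\top s_k=0,\qquad\varphi(x_k)-\varphi(x_{k+1})=\ell_k^2/2
\end{equation}
for $0\leqslant k<N$. Here $\ell_k$ is the length of the corresponding step of the plan.
\end{proposition}
\begin{proof}
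All implied constants in this proof are absolute. In Parts 1--3 we fix a round with error $\eta$. We number its steps by $i=1,\ldots,\nu$, and denote their lengths by $\ell_i$ and their step sizes by $\alpha_i$.

\medskip\noindent\emph{Part 1. Model gradients.}
Complete $e_1,\ldots,e_K$ to an orthonormal basis of $\mathbb R^\nu$ by one vector $\xi_{j,p}$ for each auxiliary step. Fix $j$, and write $a_p$ and $\xi_p$ for $a_{j,p}$ and $\xi_{j,p}$. Define
$$\frac1{\tau_p}=\frac1{t_j}+\sum_{l\geqslant p}\frac1{a_l^2},\qquad b_p=\sqrt{a_p^2-\tau_p},\qquad G^{(p)}=G_j-\sum_{l<p}\frac{\tau_l}{b_l}\xi_l,$$
where $p\leqslant n_j$ for $b_p$, and $p\leqslant n_j+1$ otherwise. Then $\tau_1=t_j/(1+\rho_j)$, $\tau_{n_j+1}=t_j$ and $\tau_p/a_p^2\leqslant\eta$.

The model gradient $\hat g_i$ of a step is $G^{(p)}+b_p\xi_p$ for the $p$th auxiliary step, and $G^{(n_j+1)}$ for the main step. Since $1/\tau_{p+1}=b_p^2/(\tau_pa_p^2)$, expanding the right side shows that
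$$\frac{G^{(p)}G^{(p)\top}}{\tau_p}+\xi_p\xi_p^\top=\frac{(G^{(p)}+b_p\xi_p)(G^{(p)}+b_p\xi_p)^\top}{a_p^2}+\frac{G^{(p+1)}G^{(p+1)\top}}{\tau_{p+1}}.$$
Summing over $p$ and $j$, we obtain
\begin{equation}\label{model}
A\oplus I=\sum_{i=1}^\nu\frac{\alpha_i}{\ell_i^2}\hat g_i\hat g_i^\top.
\end{equation}

Let $\zeta_i=(a_p/b_p)\xi_p$ for an auxiliary step, and $\zeta_i=e_j-\sum_p\tau_p(b_pc_j)^{-1}\xi_p$ for a main step. We have $a_p/b_p=1+O(\eta)$, and $\sum_p\tau_p/(b_pc_j)\leqslant2\rho_j$ by (P2). Different $j$ involve orthogonal subspaces. So the matrix $E$ with columns $\zeta_i$ is within $O(\eta)$ of an orthogonal matrix.

With $\hat g_{\nu+1}=0$, the definitions give
$$(\hat g_i-\hat g_{i+1})/\ell_i=\zeta_i-\vartheta_i\zeta_{i+1}.$$
Here the last term is absent unless step $i+1$ of the round is auxiliary, with parameters $a,b$ say. In that case $\vartheta_i=b^2/(a\ell_i)\leqslant1/q$ by (P2). Thus the vectors $(\hat g_i-\hat g_{i+1})/\ell_i$ are the columns of $EJ$, where $J$ is unit lower triangular and $\|J-I\|\leqslant1/q$.

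\medskip\noindent\emph{Part 2. The iterates.}
At the start of every round, the matrix will be a sum of $N$ terms $wzz^\top$. The \emph{initial} terms, whose sum is $B_0=I$, have weight $w=1$ and the standard basis vectors as $z$. A round removes $\nu$ terms, and its $i$th step creates a term of weight $\ell_i^2/2$.

The round removes one unused initial term for each auxiliary step. It also removes the terms created by the steps assigned to its demands or, if it is trivial, one unused initial term. By (P1), these terms are available and their weights are the eigenvalues of $A\oplus I$. Their sum is therefore $Z_1(A\oplus I)Z_1^\top$, where $Z_1$ is the matrix of their vectors multiplied on the right by an orthogonal matrix. Let $Z_2$ be the matrix of the vectors of the other terms, and let $B'$ be the sum of those terms.

We prescribe the gradients $g_i=Z_1\hat g_i$ for $i\in[\nu]$ and the decreases $\ell_i^2/2$, and we set $s_i=-\alpha_iB_i^{-1}g_i$. The gradient $g_{\nu+1}$ is the first gradient of the next round, or $0$ if there is none. By (P1), it is a combination of the columns of $Z_2$ and of the vectors created by steps $1,\ldots,\nu-1$. It is thus defined before the last update of the round is made.

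We claim that $B_i$ is positive definite and
\begin{equation}\label{Bi}
B_i=B'+\sum_{l<i}\frac{\gamma_l\gamma_l^\top}{\gamma_l^\top s_l}+\sum_{l=i}^\nu\frac{\alpha_l}{\ell_l^2}g_lg_l^\top,\qquad1\leqslant i\leqslant\nu+1.
\end{equation}
For $i=1$, the formula follows from \eqref{model}. If the claim holds for some $i\leqslant\nu$, then \eqref{Bi} has exactly $N$ rank-one terms. It has the form $B_i=FF^\top$ with $F$ square and invertible, so $F^\top B_i^{-1}F=I$. Hence
\begin{equation}\label{orth}
g_i^\top s_i=-\ell_i^2,\qquad Z_2^\top s_i=0,\qquad\gamma_l^\top s_i=0\ \ (l<i),\qquad g_l^\top s_i=0\ \ (i<l\leqslant\nu).
\end{equation}
It follows that $g_{i+1}^\top s_i=0$, also when $i=\nu$. Thus $y_i^\top s_i=\ell_i^2>0$, the shift \eqref{shift} is $m_i=\ell_i^2/2$, and $\gamma_i^\top s_i>0$. The term subtracted in \eqref{update} is $\alpha_i\ell_i^{-2}g_ig_i^\top$. This proves the claim for $i+1$.

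The term created by step $i$ is $\gamma_i\gamma_i^\top/\gamma_i^\top s_i=m_iz_i^+z_i^{+\top}$, where
\begin{equation}\label{newz}
z_i^+=\frac{\bar s_i-y_i/(m_i\ell_i)}{\sqrt{\|\bar s_i\|^2+1/m_i}},\qquad\bar s_i=-\frac{s_i}{\ell_i}.
\end{equation}

\medskip\noindent\emph{Part 3. Near orthogonality.}
Let $Z=(Z_1\ Z_2)$ and $\omega=\|Z^\top Z-I\|$, and assume that $\omega$ is below a small absolute constant. Let $S$ have the columns $\bar s_i$, and let $Y=Z_1EJ$, so that $\|Y\|\leqslant2$. The columns of $Y$ are $\bar y_i=-y_i/\ell_i$ for $i<\nu$, and $\bar y_\nu=g_\nu/\ell_\nu$. By \eqref{orth}, $Y^\top S$ is unit upper triangular.

Let $\Pi$ be the orthogonal projector onto the kernel of $Z_2^\top$, which has dimension $\nu$. Since $\|Z_2^\top Z_1\|\leqslant\omega$, we have $\|(I-\Pi)Z_1\|\leqslant2\omega$. Factor $\Pi Z_1E=Q\Lambda$, where $Q$ has orthonormal columns and $\Lambda$ is lower triangular with positive diagonal. The singular values of $\Lambda$ are $1+O(\omega+\eta)$. By \eqref{orth}, $S=Q\Theta$ for a square matrix $\Theta$, and $Y^\top S=(\Lambda J)^\top\Theta$. Hence $\Theta$ is upper triangular, and $\Theta_{ii}=1/\Lambda_{ii}=1+O(\omega+\eta)$ by Lemma \ref{lem:tri}.

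For $l<i$, the relation $\gamma_l^\top s_i=0$ reads $\bar s_l^\top\bar s_i=-\bar y_l^\top\bar s_i/m_l$, and $1/m_l\leqslant2\eta$. Let $S_i$ and $Y_i$ consist of the first $i$ columns of $S$ and $Y$. Then $\|S_{i-1}^\top\bar s_i\|\leqslant4\eta\|\bar s_i\|$, and
\begin{equation}\label{gram}
S_i^\top S_i=\diag(\|\bar s_l\|^2)-X_i-X_i^\top,\qquad X_i=\diag(1/m_l)(Y_i^\top S_i-I),
\end{equation}
where $\|X_i\|\leqslant2\eta(2\|S_i\|+1)$.

Suppose that the singular values of $S_{i-1}$ are at least $1/2$, which is vacuous for $i=1$. The projection of $\bar s_i$ onto the range of $S_{i-1}$ then has norm at most $8\eta\|\bar s_i\|$, and the orthogonal component has norm $\Theta_{ii}$. So $\|\bar s_i\|=1+O(\omega+\eta)$, with a constant independent of $i$. Now \eqref{gram} gives $\|S_i\|^2\leqslant2+4\eta(2\|S_i\|+1)$, whence $\|S_i\|\leqslant2$ and $\|X_i\|\leqslant10\eta$. By \eqref{gram} again, the singular values of $S_i$ are $1+O(\omega+\eta)$, and so at least $1/2$. By induction, the singular values of $\Theta$ are $1+O(\omega+\eta)$. Applying Lemma \ref{lem:tri} to $\Lambda$ and $\Theta$, we get
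\begin{equation}\label{close}
\|Y-Q\|+\|S-Q\|=O\big(1/q+(\omega+\eta)\log_2N\big).
\end{equation}

We next bound the value $\omega^+$ of $\omega$ in the following round. Let $\tilde S$ be $S$ with normalized columns. Then $Z_2^\top\tilde S=0$, and $\|\tilde S^\top\tilde S-I\|=O(\eta)$ by \eqref{gram}. By \eqref{newz} and $\|Y\|\leqslant2$, the matrix $(z_1^+\cdots z_{\nu-1}^+)$ is within $O(\eta)$ of the first $\nu-1$ columns of $\tilde S$. So $(Z_2\ z_1^+\cdots z_{\nu-1}^+)$ has norm at most $2$.

By Part 1, the first model gradient of the next round has norm at most twice the norm of that round's vector of lengths. So (P3) gives $\|g_{\nu+1}\|\leqslant8\ell_\nu/q$, and the matrix with all $\nu$ columns $y_i/\ell_i$ has norm at most $3$. Consequently $(z_1^+\cdots z_\nu^+)$ is within $O(\eta)$ of $\tilde S$, and
$$\omega^+\leqslant\omega+O(\eta).$$
In the first round $\omega=0$. By induction, $\omega=O(1/(q\log_2N))$ in every round. This justifies the smallness assumption for large $q$, and it shows that the right side of \eqref{close} is $O(1/q)$.

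\medskip\noindent\emph{Part 4. Interpolation.}
Now number all steps from $0$ to $N-1$. The steps and decreases determine points $x_i$ and values $\varphi_i$ with $x_N=0$ and $\varphi_N=0$. We claim that for all $i<l\leqslant N$ there is a vector $v\neq0$ such that
\begin{equation}\label{four}
\begin{aligned}
\|x_i-x_l-v\|+\|g_i-g_l-v\|&=O(\|v\|/q),\\
\left|\varphi_i-\varphi_l-\tfrac12\|v\|^2\right|+|g_l^\top(x_i-x_l)|&=O(\|v\|^2/q).
\end{aligned}
\end{equation}
Take $S,Y,Q$ from the round containing step $i$. Let $z$ be its vector of lengths, with the entries of all steps outside $\{i,\ldots,l-1\}$ replaced by zero. Put $v=Qz$.

If step $l$ is in the same round, then $x_i-x_l=Sz$, $g_i-g_l=Yz$ and $\varphi_i-\varphi_l=\|z\|^2/2$. Also $g_l^\top Sz=0$ by \eqref{orth}. So \eqref{four} follows from \eqref{close}.

Otherwise, let $x_e$ be the point at which the round ends. Then $x_i-x_e=Sz$, $g_i=Yz$ and $\varphi_i-\varphi_e=\|z\|^2/2$. The vector $z$ contains the last length of the round. By (P3), the length vectors of the later rounds have norms at most $(2/q)\|z\|$, $(2/q)^2\|z\|$, and so on. Hence $\|g_l\|+\|x_e-x_l\|=O(\|z\|/q)$ and $\varphi_e-\varphi_l=O(\|z\|^2/q^2)$, and \eqref{four} follows again.

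By \eqref{four}, the points are distinct, and \eqref{eq:W1} and \eqref{eq:W2} hold for $i<l$ with $\delta=O(1/q)$. The expressions inside the absolute value in \eqref{eq:W2} for $(i,l)$ and $(l,i)$ add up to $(g_i-g_l-x_i+x_l)^\top(x_i-x_l)$. So the reversed pairs are covered as well. Lemma \ref{lem:interp} provides $\varphi$, and Part 2 gives \eqref{exact}.
\end{proof}

\subsection{Construction of a long plan}
\begin{proposition}\label{prop:plan}
Let $q\geqslant8$ be a power of two. There is a constant $C_q$ such that, for every integer $T\geqslant1$ and every power of two $h\geqslant C_q$, some $q$-plan has the following properties.

(i) Its number of steps satisfies $q^{8+2T}\leqslant N\leqslant4q^{8+2T}$, and its errors sum to at most $C_q/h^2$.

(ii) Its lengths satisfy $\frac12\sum_k\ell_k^2\leqslant4h^2q^{14+4T}$, and its last step has length $hq^{4+T}$.

(iii) All its step sizes belong to $\{1,2,4,\ldots\}$.
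\end{proposition}
\begin{proof}
Implied constants in this proof depend only on $q$. The rounds are numbered $r=-3,\ldots,T$. Put $R_r=hq^{4+2T-r}$.

\medskip\noindent\emph{Part 1. Main steps.}
For $0\leqslant r\leqslant T$, round $r$ has $K_r=q^{8+2r}$ main steps. They have length $h_r=hq^{2(T-r)}$, except for the last one, which has length $\sqrt{K_r}\,h_r=R_r$. Note that $K_rh_r=hq^{8+2T}$ does not depend on $r$.

In round $0$ we take $t_j=q^{T+20j}$. In a round $r\geqslant1$ we split the main steps into $q^4$ consecutive groups of size $P_r=q^{4+2r}$, and take $t_j=q^{T-r+18+2i}$ throughout the $i$th group. In both cases $t_j$ is nondecreasing in $j$ and $t_j=O(q^{T-r})$. The step sizes are powers of two, and they are at least $1$ when $h$ is large.

\medskip\noindent\emph{Part 2. Size and number of the demands.}
Fix $r\geqslant0$, and write $K=K_r$ and $P=P_r$. Suppose that the auxiliary steps of this round have been chosen with all $\rho_j\leqslant1$. Then $\bar A\preceq A\preceq2\bar A$, where $\bar A=M\diag(h_r^2/t_j)M^\top$ and $M$ has the columns $G_j/h_r$. With $z_0=0$, we have
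\begin{equation}\label{Minv}
(M^{-1}z)_j=z_j-z_{j-1}\quad(j<K),\qquad(M^{-1}z)_K=z_K/\sqrt K-z_{K-1}.
\end{equation}
So $\|M^{-1}\|\leqslant2$. Each column of $M$ has squared norm at most $2K$, so $\|M\|\leqslant\sqrt2K$. Therefore
\begin{equation}\label{size}
\text{the $j$th largest demand lies in }\Big[\frac{h_r}{2\sqrt{t_j}},\ \frac{3Kh_r}{\sqrt{t_j}}\Big].
\end{equation}

We say that a number $a$ has \emph{class} $p\in\mathbb Z$ if $hq^p\leqslant a<hq^{p+1}$. For $r\geqslant1$ we claim:

(a) at most $7P$ demands have any given class;

(b) for every $a>0$, at most $7Kh_r/(a\sqrt{t_1})$ demands are at least $a$.

Let $W_P$ be the matrix of the quadratic form $\sum_{j=1}^P(z_j-z_{j-1})^2$ with $z_0=0$. Its eigenvalues are $4\sin^2\frac{(2j-1)\pi}{4P+2}\in[(j/(2P))^2,4)$ for $j\in[P]$. So for $\kappa>0$, all eigenvalues of $\kappa W_P^{-1}$ exceed $\kappa/4$, and at most $2P\sqrt{\kappa/w}$ of them are at least $w$.

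Let $\kappa_i$ be the value of $h_r^2/t_j$ in the $i$th group, so that $\kappa_{i+1}=\kappa_i/q^2$. By \eqref{Minv}, the quadratic forms of $\bar A^{-1}$ and $\bigoplus_i\kappa_i^{-1}W_P$ agree on the subspace $z_P=z_{2P}=\cdots=z_K=0$, which has codimension $q^4$. By interlacing, the numbers of eigenvalues of $\bar A$ and of $\bigoplus_i\kappa_iW_P^{-1}$ in any interval differ by at most $2q^4\leqslant2P$.

The demands of one class correspond to eigenvalues of $\bar A$ in an interval $[w,2q^2w)$. Blocks with $\kappa_i\geqslant8q^2w$ have no eigenvalue in this interval. At most two blocks, of size $P$ each, have $w\leqslant\kappa_i<8q^2w$. The remaining blocks contribute at most $2P(1+q^{-1}+q^{-2}+\cdots)\leqslant3P$ eigenvalues. This proves (a).

A demand of at least $a$ corresponds to an eigenvalue of $\bar A$ of at least $a^2/4$. On the hyperplane $z_K=0$, the form of $\bar A^{-1}$ dominates that of $\kappa_1^{-1}W_K$. So there are at most $1+4K\sqrt{\kappa_1}/a$ such demands. By \eqref{size}, there are none unless $1\leqslant3K\sqrt{\kappa_1}/a$. This proves (b).

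\medskip\noindent\emph{Part 3. Auxiliary steps.}
We complete the rounds in the order $T,T-1,\ldots,0$. Once a round $r\geqslant1$ is complete, with all $\rho_j\leqslant1$, we send each of its demands $a$ to an earlier round. If $a$ has class $p$, it goes to the largest $r'\in\{0,\ldots,r-1\}$ with $p+2\leqslant2(T-r')$. Such an $r'$ exists, because $a\leqslant3hq^{2T-2}<hq^{2T-1}$ by \eqref{size}. The choice of $r'$ gives
\begin{equation}\label{sent}
a\leqslant h_{r'}/q,\qquad\text{and}\qquad a\geqslant h_{r'}/q^3\ \text{ if }r'\leqslant r-2.
\end{equation}

Suppose that all rounds after $r'$ are complete. By (a), (b) and \eqref{sent}, the number of demands of any one class sent to round $r'$ is at most
$$7P_{r'+1}+\sum_{r=r'+2}^T\frac{7K_rh_r\,q^3}{h_{r'}\,q^{10+(T-r)/2}}\leqslant K_{r'}\Big(\frac7{q^2}+\frac{14}{q^7}\Big)\leqslant\frac{K_{r'}}2.$$
We can therefore place the demands of class $p$ in the lists of distinct indices $j\in[K_{r'}]$ with $j\equiv p\pmod2$. Arrange each list in decreasing order, and assign each demand to the auxiliary step that it defines. Consecutive entries of a list differ in class by at least two, so their ratio exceeds $q$. Together with \eqref{sent}, this gives (P2).

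Every demand $a$ sent to $r'$ satisfies $a^{-2}=O(h^{-2}q^{-3(T-r')})$. This follows from \eqref{size} if it comes from round $r'+1$, and from \eqref{sent} otherwise. The lists decrease geometrically and $t_j=O(q^{T-r'})$, so the error of round $r'$ is $O(h^{-2}q^{-2(T-r')})$. In particular, all its $\rho_j$ are at most $1$ when $h$ is large, and the induction continues.

The squared lengths of round $r'$ sum to at most $2K_{r'}h_{r'}^2(1+q^{-2})\leqslant4R_{r'}^2$. Since $R_{r'}=R_{r'-1}/q$, (P3) holds for rounds $0,\ldots,T$, provided that round $-1$ ends with a step of length $R_{-1}$.

\medskip\noindent\emph{Part 4. The first three rounds.}
By \eqref{size}, the demands of round $0$ are at most $h_0$, consecutive ones have ratio at least $q^2/6\geqslant q$, and their inverse squares are $O(h^{-2})$. Round $-1$ has one main step, with $c_1=R_{-1}$ and $t_1=2q^{-4}$. Its list consists of the demands of round $0$ in decreasing order, and these demands are assigned to its auxiliary steps. This round satisfies (P2) and (iii), and its error is $O(h^{-2})$. Its only demand is
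$$a^*=q^2R_{-1}\sqrt{1+\rho_1}\in[R_{-3},2R_{-3}].$$
Rounds $-3$ and $-2$ are trivial, with lengths $a^*$ and $R_{-2}$. We assign $a^*$ to the step of round $-3$. Now (P1) holds for all rounds. The length vectors of rounds $-2$ and $-1$ have norms at most $R_{-2}$ and $2R_{-1}$, so (P3) holds too.

Each demand of rounds $0,\ldots,T$ defines one auxiliary step, so $N=3+2\sum_{r=0}^TK_r\in[K_T,4K_T]$. The errors sum to $O(h^{-2})$. Finally, $\frac12\sum_k\ell_k^2\leqslant2\sum_{r\geqslant-3}R_r^2\leqslant4R_{-3}^2$, and the last step has length $R_T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix a power of two $q\geqslant8$ with $C/q\leqslant\delta$, where $C$ is the constant of Proposition \ref{prop:realize}. For large $T$, let $h=h(T)$ be the least power of two with
$$h^2\geqslant qC_q\log_2(4q^{8+2T}).$$
Then $h$ has order $\sqrt T$. For large $T$ we have $h>\max\{C_q,8q\}$ and $h(T+1)\leqslant2h(T)$. The plan of Proposition \ref{prop:plan} then satisfies the hypothesis of Proposition \ref{prop:realize}. Let $\varphi$ be the resulting function on $\mathbb R^N$, and denote its iterates by $x'_0,\ldots,x'_N$.

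Given a large $\Gamma$, take the largest $T$ with $4h^2q^{14+4T}\leqslant\Gamma$. Then $T\leqslant\ln\Gamma$ and
$$2hq^{7+2T}\leqslant\sqrt\Gamma\leqslant4hq^{9+2T}.$$
It follows that
$$\sqrt\Gamma\geqslant N\geqslant\frac{\sqrt\Gamma}{4qh}\geqslant c\sqrt{\frac\Gamma{\ln\Gamma}},$$
with $c>0$ depending only on $q$. The point $x'_N$ minimizes $\varphi$. By \eqref{exact} and Proposition \ref{prop:plan}(ii), $\varphi(x'_0)-\min\varphi\leqslant\Gamma$, and
$$\varphi(x'_k)-\min\varphi\geqslant\tfrac12h^2q^{8+2T}>\sqrt\Gamma\qquad\text{for }k<N.$$

To obtain $m$ objectives, choose affinely independent $o_1,\ldots,o_m\in\mathbb R^{m-1}$ with sum zero. Set
$$f_i(x',x'')=\varphi(x')+\tfrac12\|x''-o_i\|^2,\qquad x_0=(x'_0,0).$$
The Hessian bounds hold, and the Pareto set is $\{x'_N\}\times\operatorname{conv}\{o_1,\ldots,o_m\}$. For any $z''$, the average of $\|o_i\|^2-\|z''-o_i\|^2$ over $i$ is $-\|z''\|^2$. Hence $u(x',0)=\varphi(x')-\min\varphi$, which proves (i).

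Suppose that $x''=0$ and that the current matrix has the form $B\oplus I$. The function minimized in Step 1 is then $\nabla\varphi(x')^\top B^{-1}\nabla\varphi(x')+\|\sum_i\lambda_io_i\|^2$, so $\lambda_i^k=1/m$. Thus $d_k$ and $y_k$ have no $x''$-component, every objective decreases by the same amount as $\varphi$, and the block form is preserved. With the planned step sizes, we therefore have $x_k=(x'_k,0)$ for all $k$. By \eqref{exact}, each step minimizes every objective along the search line. It satisfies \eqref{wolfe2}, and it satisfies \eqref{wolfe1} because $\sigma_1\leqslant1/2$. This proves (ii).

For (iii), let $\psi(\alpha)=f_1(x_k+\alpha d_k)$, so that $\psi'(\alpha)=\mathcal D(x_k+\alpha d_k,d_k)$. A trial $\alpha\leqslant\alpha_k/2$ satisfies \eqref{wolfe1} by convexity. Since $\psi'(\alpha_k)=0$ and $\psi''/\|d_k\|^2\in[1-\delta,1+\delta]$,
$$\frac{\psi'(\alpha)}{\psi'(0)}\geqslant\frac{\int_{\alpha_k/2}^{\alpha_k}\psi''}{\int_0^{\alpha_k/2}\psi''+\int_{\alpha_k/2}^{\alpha_k}\psi''}\geqslant\frac{1-\delta}2>\sigma_2.$$
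So this trial violates \eqref{wolfe2}. As $\alpha_k\in\{1,2,4,\ldots\}$, a doubling search reaches $\alpha_k$ and accepts it.
\end{proof}

\begin{remark}
The rule \eqref{shift} has no explicit parameter, but it fixes a unit of length. Replacing $f(x)$ by $f(\rho x)/\rho^2$ preserves the Hessian bounds and only rescales the iterates of the unshifted method, while it divides each decrease by $\rho^2$. The slowdown is avoided if the sum in \eqref{shift} is replaced by the minimum of that sum and $1$. This keeps $\gamma_k^\top s_k>0$ without convexity. If the objectives are bounded below, the cap is active only finitely often. Under Assumption \ref{ass}, the capped method has logarithmic complexity by Theorem \ref{thm:upper}(ii).
\end{remark}

\section{Conclusion}
We have studied MFQNMO on smooth strongly convex problems of unrestricted dimension, with $B_0=I$ and $\sigma_1\leqslant1/2$. There are two conclusions.

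(1) For fixed curvature bounds $U<1<L$, the worst-case number of iterations needed to go from a gap $\Gamma$ to a fixed accuracy lies between constant multiples of $\sqrt{\Gamma/\ln\Gamma}$ and $\sqrt{\Gamma\ln\Gamma}$.

(2) The shifts of MFQNMO are summable, yet they can make the method exponentially slower than its unshifted version, even when the condition number is arbitrarily close to $1$.

We leave open the remaining factor $\ln\Gamma$, the worst case in fixed dimension or under a fixed Lipschitz constant for the Hessians, and the corresponding question for the gradient-norm shifts of \cite{LF,PS}.

\begin{thebibliography}{99}
\bibitem{AP} M. A. T. Ansary and G. Panda. A modified quasi-Newton method for vector optimization problem. \emph{Optimization}, 64:2289--2306, 2015.
\bibitem{BN} R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. \emph{SIAM J. Numer. Anal.}, 26:727--739, 1989.
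\bibitem{CLY} J. Chen, G. Li and X. Yang. Variable metric method for unconstrained multiobjective optimization problems. arXiv:2207.07286, 2022.
\bibitem{Dai} Y.-H. Dai. Convergence properties of the BFGS algorithm. \emph{SIAM J. Optim.}, 13:693--701, 2002.
\bibitem{DJYZ} L. Ding, Q. Jin, J. Yang and B. Zhou. On the complexity of BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009, 2026.
\bibitem{DOV} Z. Drma\v c, M. Omladi\v c and K. Veseli\'c. On the perturbation of the Cholesky factorization. \emph{SIAM J. Matrix Anal. Appl.}, 15:1319--1332, 1994.
\bibitem{FGS} J. Fliege, L. M. Gra\~na Drummond and B. F. Svaiter. Newton's method for multiobjective optimization. \emph{SIAM J. Optim.}, 20:602--626, 2009.
\bibitem{FS} J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. \emph{Math. Methods Oper. Res.}, 51:479--494, 2000.
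\bibitem{JJM} Q. Jin, R. Jiang and A. Mokhtari. Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search. arXiv:2404.16731, 2024.
\bibitem{KTSK} V. Krutikov, E. Tovbis, P. Stanimirovi\'c and L. Kazakovtsev. On the convergence rate of quasi-Newton methods on strongly convex functions with Lipschitz gradient. \emph{Mathematics}, 11:4715, 2023.
\bibitem{LM} M. Lapucci and P. Mansueto. A limited memory quasi-Newton approach for multi-objective optimization. \emph{Comput. Optim. Appl.}, 85:33--73, 2023.
\bibitem{LO} A. S. Lewis and M. L. Overton. Nonsmooth optimization via quasi-Newton methods. \emph{Math. Program.}, 141:135--163, 2013.
\bibitem{LF} D.-H. Li and M. Fukushima. A modified BFGS method and its global convergence in nonconvex minimization. \emph{J. Comput. Appl. Math.}, 129:15--35, 2001.
\bibitem{Mas} W. F. Mascarenhas. The BFGS method with exact line searches fails for non-convex objective functions. \emph{Math. Program.}, 99:49--61, 2004.
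\bibitem{Naz} L. Nazareth. A relationship between the BFGS and conjugate gradient algorithms and its implications for new algorithms. \emph{SIAM J. Numer. Anal.}, 16:794--800, 1979.
\bibitem{Nes} Yu. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{Pow} M. J. D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In \emph{Nonlinear Programming}, SIAM-AMS Proc. 9, 53--72, 1976.
\bibitem{PS} L. F. Prudente and D. R. Souza. Global convergence of a BFGS-type algorithm for nonconvex multiobjective optimization problems. arXiv:2307.08429, 2023.
\bibitem{Rod} A. Rodomanov. Global complexity analysis of BFGS. arXiv:2404.15051, 2024.
\bibitem{TFY} H. Tanabe, E. H. Fukuda and N. Yamashita. New merit functions for multiobjective optimization and their properties. \emph{Optimization}, 73, 2024.
\bibitem{THG} A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161:307--345, 2017. arXiv:1502.05666.
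\bibitem{YDT} Y. Yang, X. Deng and L. Tang. Global convergence of a modified BFGS-type method based on function information for nonconvex multiobjective optimization problems. arXiv:2408.00543, 2024.
\end{thebibliography}

\end{document}
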